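\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Smoothness and phase transitions in\\ minimum information dependence models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimum information dependence model joins prescribed marginal distributions through a log-linear interaction. Its potential function plays the role of a cumulant function and is, up to a change of variable, the entropic optimal transport cost. Sei and Yano conjectured that this function is analytic. We determine its regularity for polynomial interactions on Euclidean spaces and marginals with finite moments of all orders. For two variables, it is always infinitely differentiable. Yet, for every non-additive polynomial interaction, it is nowhere analytic for Baire-generic marginal densities. For three or more variables, its gradient is Lipschitz but need not be differentiable: we construct three smooth marginal densities for which the interaction $\theta(x_1x_2+x_1x_3+x_2x_3)$ has a second-order phase transition at $\theta=-1$. The pairwise polynomial models on a graph are all smooth if and only if the graph is a forest. We also show that the three feasibility conditions of Sei and Yano are equivalent.
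\end{abstract}

\section{Introduction}

Much of the theory of exponential families rests on one fact: the cumulant function is analytic in the interior of its domain. Means and Fisher information therefore vary smoothly there, and no phase transition occurs. It is natural to ask how much of this survives when the marginal distributions are held fixed and only the dependence varies.

Sei and Yano (2024), extending the copulas of Bedford and Wilson (2014), proposed models of this kind for data on arbitrary domains. Given marginal distributions $r_1,\ldots,r_d$ and a statistic $h$, their model is
\begin{equation}\label{eq:model}
 p_\theta(\dd x)=\exp\Bigl(\theta^\top h(x)-\sum_{i=1}^d a_i(x_i;\theta)-\psi(\theta)\Bigr)\prod_{i=1}^d r_i(\dd x_i),
\end{equation}
where the functions $a_i$ enforce the marginals and their sum has mean zero. They proved that the model exists for every $\theta$ when $h$ is a polynomial and the marginals have all moments. Their formulas for the score and the Fisher information take smoothness in $\theta$ as a hypothesis. Their paper ends with two mathematical problems: whether $\psi$ is analytic in the interior of its domain, as they conjectured, and whether three notions of feasibility coincide.

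In this paper, we answer both questions. The second has a short affirmative answer (Theorem~\ref{thm:feasible}). The conjecture is false, and our main task is to find what replaces it. For polynomial $h$ and marginals with all moments, the answer depends on the number of variables.

For two variables, $\psi$ is infinitely differentiable, and so is the model in the Hellinger sense (Theorem~\ref{thm:smooth}). The marginals may be discrete, singular or of unbounded support, and no convexity or spectral gap is assumed. This cannot be improved to analyticity. For every non-additive polynomial $h$, generic marginal densities make $\psi$ analytic at no point, however fast their tails are required to decay (Theorem~\ref{thm:nowhere}).

For any number of variables, $\nabla\psi$ is Lipschitz (Theorem~\ref{thm:first}). For three variables, however, the second derivative can fail to exist. We construct smooth marginal densities for which the mean of $x_1x_2+x_1x_3+x_2x_3$ has a corner as a function of $\theta$ (Theorem~\ref{thm:transition}). Thus three real variables with the interaction of a Gaussian model can undergo a second-order phase transition. For pairwise polynomial models on a graph, such transitions are possible exactly when the graph has a cycle (Corollary~\ref{cor:graph}).

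The closest earlier work concerns entropic optimal transport. For bounded costs, smooth dependence follows from the implicit function theorem (Carlier and Laborde, 2020; Carlier, Pegon and Tamanini, 2023), and the same argument gives analyticity. Conforti and Tamanini (2021) studied the first two derivatives of the cost of the dynamic Schr\"odinger problem under curvature assumptions. Stability with respect to the marginals is treated by Eckstein and Nutz (2022) and Yao, Kim and Schiebinger (2026), among others. We know of no earlier result that gives derivatives of all orders for unbounded costs from moment conditions alone, and of no earlier example of a second-order transition under such conditions.

The difficulty with unbounded statistics is that the linearized equations for the $a_i$ need not have a bounded inverse. We estimate instead the projection onto additive functions, which is familiar from additive models (Buja, Hastie and Tibshirani, 1989) and from estimation with known marginals (Bickel, Ritov and Wellner, 1991). With two variables, this projection loses an arbitrarily small amount of integrability. With three, the marginal constraints can amplify a perturbation exponentially, and the far tails can then govern the response of the bulk.

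Section~\ref{sec:model} fixes the setting and treats feasibility and first derivatives. Sections~\ref{sec:two} and~\ref{sec:three} state the results for two and for more variables. Section~\ref{sec:future} lists remaining questions. The longer proofs are in Appendix~\ref{sec:proofs}.

\section{The model and its potential function}\label{sec:model}

\subsection{Definition}

Let $r_i$ be a probability measure on $\mathcal X_i$ for $i=1,\ldots,d$. Put $p_0=r_1\otimes\cdots\otimes r_d$, and let $\mathcal M$ be the set of probability measures with these marginals. A function is \emph{additive} if it is a sum of measurable real functions of one variable each. We write $D(p,q)$ for the Kullback--Leibler divergence.

Let $h$ take values in $\R^K$. The \emph{adjusting functions} $a_i$ and the \emph{potential function} $\psi$ in (\ref{eq:model}) are subject to
\[
 p_\theta\in\mathcal M,\qquad \int\sum_{i=1}^d a_i(x_i;\theta)\,p_\theta(\dd x)=0 .
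\]
We put $f_\theta=\dd p_\theta/\dd p_0$ and write $\E_\theta$ for expectation under $p_\theta$. Our regularity results use the following assumption.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item[(1)] Each $\mathcal X_i$ is a Euclidean space $\R^{m_i}$, and $r_i$ has finite moments of all orders.
\item[(2)] There is $L\ge1$ such that $|h(x)-h(x')|\le L(1+|x|+|x'|)^L|x-x'|$ for all $x,x'$.
\end{enumerate}
\end{assumption}

Every polynomial satisfies (2). Since densities are not required, (1) includes categorical variables, counts, and variables on circles or Stiefel manifolds.

\subsection{An illustrative example}

The conjecture already fails in the simplest model with mixed variables.

\begin{example}[logistic model]\label{ex:logistic}
Let $X\sim r_1$ be symmetric on $\R$ with $0<\E X^2<\infty$, let $r_2$ be uniform on $\{-1,1\}$, and let $h(x,y)=xy$. By symmetry, $f_\theta(x,y)=e^{\theta xy}/\cosh(\theta x)$, so that
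\[
 \psi(\theta)=\E\log\cosh(\theta X).
\]
The Taylor series of $\log\cosh$ has finite radius of convergence. If $X$ is standard normal, its coefficient of order $2k$ is multiplied by $(2k-1)!!$, and the Taylor series of $\psi$ at $0$ has radius zero.

The example also shows why all moments are needed for smoothness. We have $\psi''(\theta)=\E[X^2/\cosh^2(\theta X)]$, and $1/\cosh^2$ is the characteristic function of a variable $U$ with all moments. Hence $\psi''/\psi''(0)$ is the characteristic function of $U\tilde X$, where $\tilde X$ is independent of $U$ with law proportional to $x^2r_1(\dd x)$. It is infinitely differentiable only if $X$ has all moments.
\end{example}

For normal $X$, this singularity sits at the point of independence and is invisible to derivatives of finite order. We shall see that neither feature is general.

\subsection{Feasibility}

In this subsection the spaces are arbitrary. Sei and Yano (2024) call $H\in L_1(p_0)$ \emph{feasible} if there are an additive function $A=\sum_i a_i$ and a real $\psi$ such that $p=e^{H-A-\psi}p_0$ lies in $\mathcal M$ and $\int A\,\dd p=0$. It is \emph{strongly feasible} if, moreover, $a_i\in L_1(r_i)$ for all $i$. It is \emph{moderately feasible} if $e^{H-\sum_i b_i}\in L_1(p_0)$ for some $b_i\in L_1(r_i)$. Their Theorem~1 states that moderate feasibility implies feasibility, and that $A$ and $\psi$ are then unique.

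\begin{theorem}\label{thm:feasible}
For $H\in L_1(p_0)$, the three feasibility conditions are equivalent.
\end{theorem}

\begin{proof}
Strong feasibility clearly implies moderate feasibility. It remains to show that a feasible $H$ is strongly feasible. The negative part of $A$ satisfies
\[
 A^-\le e^{H-A-\psi}+|H|+|\psi|\in L_1(p_0).
\]
By Fubini's theorem, we can fix all coordinates except the $i$th so that $A^-$ is $r_i$-integrable. Thus $a_i^-\in L_1(r_i)$. Since $p\in\mathcal M$ and $A\in L_1(p)$, the function $\sum_i a_i^+=A+\sum_i a_i^-$ lies in $L_1(p)$. Hence $a_i^+\in L_1(r_i)$.
\end{proof}

Related integrability arguments for two marginals appear in R\"uschendorf and Thomsen (1993) and Nutz (2022).

\subsection{First derivatives}

Under Assumption~\ref{ass}, $|h|$ is dominated by a sum of integrable functions of one variable. Thus $\theta^\top h$ is strongly feasible for every $\theta\in\R^K$. Integrating $\log f_\theta$ against $\pi\in\mathcal M$ gives
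\begin{equation}\label{eq:pyth}
 \theta^\top\!\int h\,\dd\pi-D(\pi,p_0)=\psi(\theta)-D(\pi,p_\theta).
\end{equation}
In particular,
\begin{equation}\label{eq:var}
 \psi(\theta)=\max_{\pi\in\mathcal M}\Bigl\{\theta^\top\!\int h\,\dd\pi-D(\pi,p_0)\Bigr\}.
\end{equation}
The following baseline result holds for any number of variables.

\begin{theorem}\label{thm:first}
Under Assumption~\ref{ass}, $\psi$ is differentiable on $\R^K$, and its gradient $\nabla\psi(\theta)=\E_\theta h$ is Lipschitz. The map $\theta\mapsto\sqrt{f_\theta}\in L_2(p_0)$ is also Lipschitz.
\end{theorem}

See Appendix~\ref{app:first} for the proof. We say that the model has a \emph{second-order phase transition} at a point where $\nabla\psi$ is not differentiable.

\section{Two variables}\label{sec:two}

\subsection{Smoothness}

Let $P_\theta$ be the orthogonal projection of $L_2(p_\theta)$ onto the closure of the bounded additive functions.

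\begin{theorem}\label{thm:smooth}
Let $d=2$ and suppose that Assumption~\ref{ass} holds.
\begin{enumerate}
\item[(1)] The function $\psi$ and the map $\theta\mapsto\sqrt{f_\theta}\in L_2(p_0)$ are infinitely differentiable on $\R^K$.
\item[(2)] For every multi-index $\alpha$ and every finite $q\ge1$, the moment $\E_\theta|(\partial^\alpha\sqrt{f_\theta})/\sqrt{f_\theta}|^q$ is locally bounded in $\theta$.
\item[(3)] The score $s_\theta=2(\nabla\sqrt{f_\theta})/\sqrt{f_\theta}$ equals $h-P_\theta h$, and $\nabla^2\psi(\theta)=\E_\theta[s_\theta s_\theta^\top]$.
\end{enumerate}
\end{theorem}

Part (3) establishes, in this setting, the formulas that Sei and Yano (2024, Appendix~B.1) derived from their smoothness hypothesis.

The proof is in Appendix~\ref{app:smooth}. Its core is the estimate
\[
 \|P_\theta g\|_{L_q(p_\theta)}\le C\|g\|_{L_{q'}(p_\theta)},\qquad 2\le q<q'<\infty,
\]
which we prove uniformly over finite approximations of the marginals. Bounds on weighted projections that do not depend on the weights are known in finite dimensions (Stewart, 1989), and for networks they grow only polynomially with the number of nodes (Vavasis, 1994). We need a bound that does not depend on the number of support points. We obtain it by testing against truncations of the solution, a device from elliptic equations with measure data (Boccardo and Gallou\"et, 1989).

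For a cost $c$, define the entropic transport cost by
\[
 \mathrm{OT}_\varepsilon=\min_{\pi\in\mathcal M}\Bigl\{\int c\,\dd\pi+\varepsilon D(\pi,p_0)\Bigr\}.
\]
By (\ref{eq:var}), it equals $-\varepsilon\psi(1/\varepsilon)$ with $h=-c$. This gives the following corollary.

\begin{corollary}\label{cor:ot}
Let $c(x,y)=|x-y|^\gamma$ with $\gamma\ge1$. For any two probability measures on $\R^m$ with finite moments of all orders, $\varepsilon\mapsto\mathrm{OT}_\varepsilon$ is infinitely differentiable on $(0,\infty)$.
\end{corollary}

\subsection{Failure of analyticity}

Let $w:[0,\infty)\to[1,\infty)$ be continuous and grow faster than every polynomial. Let $\mathcal D_w$ be the set of pairs of Lebesgue probability densities on $\R^{m_1}$ and $\R^{m_2}$ under which $w(|x_i|)$ is integrable. It is a complete metric space for the distance $\sum_i\int w(|x_i|)\,|r_i-r_i'|\,\dd x_i$.

\begin{theorem}\label{thm:nowhere}
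Let $d=2$, and let $h$ be a polynomial map with at least one non-additive component. For all marginals in a dense $G_\delta$ subset of $\mathcal D_w$, the function $\psi$ is analytic at no point of $\R^K$.
\end{theorem}

In particular, the quadratic entropic transport cost is generically smooth and nowhere analytic in $\varepsilon$. Since $w$ may grow arbitrarily fast, no tail condition of this type restores analyticity. The proof, in Appendix~\ref{app:nowhere}, differentiates with respect to a marginal and then uses the argument of Yang and Lee (1952) on zeros of partition functions.

\section{Three or more variables}\label{sec:three}

\subsection{A second-order phase transition}

The next theorem shows that Theorem~\ref{thm:first} cannot be improved by even one derivative when $d\ge3$.

\begin{theorem}\label{thm:transition}
Let $h(x)=x_1x_2+x_1x_3+x_2x_3$ on $\R^3$. There is an absolute constant $c>0$ with the following property. For every $\delta>0$, there are marginals with infinitely differentiable densities and $\int\exp(|x_i|^{1/21})\,r_i(\dd x_i)<\infty$ such that
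\[
 \liminf_{\theta\uparrow-1}\frac{\psi'(\theta)-\psi'(-1)}{\theta+1}\ge c,
 \qquad
 \limsup_{\theta\downarrow-1}\frac{\psi'(\theta)-\psi'(-1)}{\theta+1}\le\delta .
\]
If $\delta<c$, the model has a second-order phase transition at $\theta=-1$ and is not differentiable in quadratic mean there.
\end{theorem}

The proof is in Appendix~\ref{app:transition}. The idea is as follows. At $\theta=-1$, the distribution is concentrated on a sparse family of small boxes near the plane $x_1+x_2+x_3=0$. Within this family, adding mass $t$ to one central box forces a change of $2^{-k}t$ in a distant box, for every $k$. The $k$th distant box has mass of order $k^24^{-k}$. For $t>0$ the changes cost only $O(t^2)$ in divergence. For $t<0$ the distant boxes run out of mass, however small $|t|$ is, and using boxes outside the family is too expensive.

That three-way marginal constraints can encode such linear relations is in the spirit of the universality theorem of De Loera and Onn (2006). Here the relations must be realized by one fixed quadratic interaction, at positions that grow only polynomially in $k$.

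\begin{remark}[Other parameters and lighter tails]
Consider the interaction $\sum_{i<j}\theta_{ij}x_ix_j$ on $\R^3$. Every parameter with $\theta_{12}\theta_{13}\theta_{23}<0$ has the form $\theta_{ij}=-\lambda_i\lambda_j$. By rescaling the variables, it is a transition point for suitable marginals. Also, replacing each variable by its real $n$th root, with $n$ odd, gives a transition for the statistic $\sum_{i<j}(x_ix_j)^n$ and marginals that integrate $\exp(|x_i|^{n/21})$. Thus transitions occur in polynomial models with sub-Gaussian marginals.
\end{remark}

\subsection{Graphical models}

Pairwise interactions with prescribed marginals give graphical models for mixed data (Sei and Yano, 2024); see Naepels, Freulon and Panaretos (2026) for a related transport formulation. Let $\mathcal G$ be a graph on $\{1,\ldots,d\}$. We call $h$ \emph{pairwise polynomial on $\mathcal G$} if each component is a polynomial in the two real variables at the ends of an edge.

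\begin{corollary}\label{cor:graph}
If $\mathcal G$ is a forest, then $\psi$ is infinitely differentiable for every pairwise polynomial $h$ on $\mathcal G$ and all marginals with finite moments of all orders. If $\mathcal G$ has a cycle, then some such model, with $h$ of degree at most four, has a second-order phase transition.
\end{corollary}

The proof is in Appendix~\ref{app:graph}.

\section{Future directions}\label{sec:future}

The marginals in Theorem~\ref{thm:transition} are specially constructed, and their supports have large gaps. We do not know whether a polynomial model with Gaussian or log-concave marginals can have a transition of finite order. The same question is open for the quadratic interaction with $\theta_{12}\theta_{13}\theta_{23}>0$.

Theorem~\ref{thm:nowhere} concerns generic marginals and does not decide any named pair. The statistic $xy$ with Poisson marginals is a natural case to examine.

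Finally, the usual local asymptotic theory presupposes differentiability in quadratic mean. The limit distributions of likelihood-based estimators at a transition point remain to be found.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:first}}\label{app:first}

\textbf{Preparation: stability.}
We write $\psi(\theta;r)$ when the marginals $r=(r_i)$ vary, and $W_2$ for the Wasserstein distance. The next lemma uses the gluing argument of Eckstein and Nutz (2022).

\begin{lemma}\label{lem:stable}
If $r$ and $r'$ satisfy Assumption~\ref{ass}, then
$|\psi(\theta;r)-\psi(\theta;r')|\le C|\theta|\sum_iW_2(r_i,r_i')$.
The constant depends only on $d$, $L$ and a bound on the marginal moments of order $2L$.
\end{lemma}

\begin{proof}
Let $X$ have law $\pi\in\mathcal M$. Move its coordinates independently, using optimal kernels from $r_i$ to $r_i'$, and let $\pi'$ be the law of the result $X'$. The product kernel sends $p_0$ to $p_0'=\bigotimes_i r_i'$. Hence $D(\pi',p_0')\le D(\pi,p_0)$. The Cauchy--Schwarz inequality gives $\E|h(X)-h(X')|\le C\sum_iW_2(r_i,r_i')$. Apply (\ref{eq:var}), and then exchange $r$ and $r'$.
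\end{proof}

\textbf{First step: finite supports.}
Suppose that the marginals have finite supports, and restrict all functions to their product. Then $\ell_\theta=\log f_\theta$ equals $\theta^\top h-A_\theta$, where $A_\theta$ minimizes $\int(e^{\theta^\top h-A}+A)\,\dd p_0$ over additive $A$. The Hessian in $A$ is positive definite, so $\ell_\theta$ is smooth in $\theta$. By (\ref{eq:var}), $\nabla\psi=\E_\theta h$.

For $|\alpha|\ge1$, write $\partial^\alpha f_\theta/f_\theta=\partial^\alpha\ell_\theta+B_\alpha$. Here $B_\alpha=0$ for $|\alpha|=1$, and in general $B_\alpha$ is a universal polynomial in the $\partial^\beta\ell_\theta$ with $1\le|\beta|<|\alpha|$. Since the marginals are fixed, $\partial^\alpha f_\theta/f_\theta$ is orthogonal in $L_2(p_\theta)$ to all additive functions. Also, $\nabla\ell_\theta-h$ is additive, and so is $\partial^\alpha\ell_\theta$ for $|\alpha|\ge2$. Therefore
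\begin{equation}\label{eq:recursion}
 \nabla\ell_\theta=h-P_\theta h,\qquad
 \partial^\alpha\ell_\theta=-P_\theta B_\alpha\quad(|\alpha|\ge2).
\end{equation}
In particular, in the order of symmetric matrices,
\begin{equation}\label{eq:hessian}
 \nabla^2\psi=\E_\theta[\nabla\ell_\theta\nabla\ell_\theta^\top]
 =4\int\nabla\sqrt{f_\theta}\,(\nabla\sqrt{f_\theta})^\top\dd p_0\le\E_\theta[hh^\top].
\end{equation}
The right side is bounded in terms of $h$ and the marginal moments, uniformly in $\theta$.

\textbf{Final step: approximation.}
Let $T_n$ round each real coordinate toward zero to a multiple of $1/n$ and clip it to $[-n,n]$. The image marginals have finite supports, have absolute moments no larger than those of the $r_i$, and converge to the $r_i$ in $W_2$. Let $\psi_n$ be their potential function. Let $f_{n,\theta}$ be their density ratio composed with $T_n$, so that $p_{n,\theta}=f_{n,\theta}\,p_0\in\mathcal M$.

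Lemma~\ref{lem:stable} gives $\psi_n\to\psi$ pointwise. Moreover, $\sup_{\pi\in\mathcal M}\int|h-h\circ T_n|\,\dd\pi\to0$ by the Cauchy--Schwarz inequality. From (\ref{eq:pyth}),
\[
 D(p_{n,\theta},p_\theta)=\psi(\theta)-\psi_n(\theta)+\theta^\top\!\int(h\circ T_n-h)\,\dd p_{n,\theta}\to0 .
\]
It follows that
\begin{equation}\label{eq:conv}
 \sqrt{f_{n,\theta}}\to\sqrt{f_\theta}\quad\text{in }L_2(p_0)\text{ for every }\theta .
\end{equation}
The second moment of $h$ is bounded on $\mathcal M$, so also $\nabla\psi_n(\theta)\to\E_\theta h$. By (\ref{eq:hessian}), the maps $\nabla\psi_n$ and $\theta\mapsto\sqrt{f_{n,\theta}}$ are Lipschitz uniformly in $n$. Passing to the limit proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

We prove a weak-type inequality for the projection, deduce moment bounds, and apply them to (\ref{eq:recursion}).

\textbf{First step: a weak-type inequality.}

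\begin{lemma}\label{lem:weak}
Let $p(x,y)=e^{H(x,y)}q_1(x)q_2(y)$ be a positive probability mass function on a product of two finite sets. Let $P$ be the orthogonal projection of $L_2(p)$ onto the additive functions. Let $B=B_1\times B_2$, and partition $B_1$ and $B_2$ into a total of $N$ nonempty cells. Suppose that $H$ oscillates by at most $1$ on every product of a cell of $B_1$ and a cell of $B_2$. Then, for all $g$ and $s>0$,
\[
 p(|Pg|>3s)\le\frac{10eN}{s}\|g\|_{L_1(p)}+p(B^c).
\]
\end{lemma}

\begin{proof}
Write $u=Pg=a(x)-b(y)$. For each cell $I\subset B_1$, let $\alpha_I$ be a median of $a$ under the normalized restriction of $q_1$ to $I$. Define medians $\beta_J$ of $b$ on the cells $J\subset B_2$ in the same way. Let $U$ be the union of the $N$ intervals of radius $s$ centered at these medians, and put
\[
 T(t)=\int_{-\infty}^t\one_U(t')\,\dd t',\qquad v(x,y)=T(a(x))-T(b(y)).
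\]
The function $T$ is nondecreasing and $1$-Lipschitz, with values in $[0,2Ns]$. Hence $v^2\le uv$ and $|v|\le2Ns$. Since $v$ is additive,
\begin{equation}\label{eq:energy}
 \int v^2\,\dd p\le\int uv\,\dd p=\int gv\,\dd p\le2Ns\|g\|_{L_1(p)} .
\end{equation}

Fix $I$ and $J$. Let $\pi$ be the normalized restriction of $q_1\otimes q_2$ to $I\times J$. Under $\pi$, the variables $V_1=T(a)$ and $V_2=T(b)$ are independent, with medians $t_1=T(\alpha_I)$ and $t_2=T(\beta_J)$. Thus
\[
 \E_\pi v^2=\mathrm{Var}_\pi V_1+\mathrm{Var}_\pi V_2+(\E_\pi V_1-\E_\pi V_2)^2 .
\]
A median lies within one standard deviation of the mean. Therefore
\[
 \E_\pi(V_1-t_1)^2+\E_\pi(V_2-t_2)^2\le2\E_\pi v^2,\qquad (t_1-t_2)^2\le3\E_\pi v^2 .
\]
If $|u|>3s$, then one of $|a-\alpha_I|$, $|b-\beta_J|$ and $|\alpha_I-\beta_J|$ exceeds $s$. By the choice of $U$, one of $|V_1-t_1|$, $|V_2-t_2|$ and $|t_1-t_2|$ is then at least $s$. Consequently
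\[
 s^2\pi(|u|>3s)\le5\E_\pi v^2 .
\]
The ratio $p/\pi$ varies by at most a factor $e$ on $I\times J$. Summing over $I$ and $J$ gives $s^2p(B\cap\{|u|>3s\})\le5e\int v^2\,\dd p$. Now use (\ref{eq:energy}).
\end{proof}

\textbf{Second step: moment bounds.}

\begin{lemma}\label{lem:lq}
Let $d=2$, let $h$ satisfy Assumption~\ref{ass}, and let $2\le q<q'<\infty$. Consider a family of finitely supported marginals whose moments of each order are uniformly bounded. There is $C$ such that
\[
 \|P_\theta g\|_{L_q(p_\theta)}\le C\|g\|_{L_{q'}(p_\theta)}
\]
for all $g$, all marginals in the family, and all $\theta$ in a given bounded set.
\end{lemma}

\begin{proof}
Put $m=m_1+m_2$. For $R\ge1$, partition $[-R,R]^{m_i}$ into cubes whose sides are a sufficiently small constant times $R^{-L}$. Then $\theta^\top h$ oscillates by at most $1$ on each product of cubes. Lemma~\ref{lem:weak} applies with
\[
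 N\le CR^{m(L+1)},\qquad p_\theta(B^c)\le C_kR^{-k}\quad\text{for every }k .
\]
Let $a$ and $b$ be the conjugate exponents of $q$ and $q'$, so that $1<b<a\le2$. Take $g$ with $\|g\|_{L_a}=1$, and let $s\ge1$. Split $g$ into $g_1=g\one\{|g|>s\}$ and $g_2=g-g_1$. Then $\|g_1\|_{L_1}\le s^{1-a}$ and $\|g_2\|_{L_2}^2\le s^{2-a}$. Lemma~\ref{lem:weak} for $g_1$ and Chebyshev's inequality for $P_\theta g_2$ give
\[
 p_\theta(|P_\theta g|>4s)\le CR^{m(L+1)}s^{-a}+C_kR^{-k}+s^{-a}.
\]
Choose $R$ by $R^{m(L+1)}=s^{(a-b)/2}$, and take $k$ large. The right side is then at most $Cs^{-(a+b)/2}$. Integration against $s^{b-1}\dd s$ yields $\|P_\theta g\|_{L_b}\le C$. Since $P_\theta$ is self-adjoint, the lemma follows by duality.
\end{proof}

\textbf{Final step: derivatives of all orders.}
Apply Lemma~\ref{lem:lq} to the approximations of Appendix~\ref{app:first}. Induction on $|\alpha|$ in (\ref{eq:recursion}), with H\"older's inequality, gives
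\begin{equation}\label{eq:allmoments}
 \sup_n\sup_{|\theta|\le M}\int|\partial^\alpha\log f_{n,\theta}|^q\,\dd p_{n,\theta}<\infty
\end{equation}
for all $|\alpha|\ge1$ and all finite $q,M\ge1$. The ratio $(\partial^\alpha\sqrt{f_{n,\theta}})/\sqrt{f_{n,\theta}}$ is a polynomial in these derivatives. Hence every derivative of $\theta\mapsto\sqrt{f_{n,\theta}}\in L_2(p_0)$ is locally bounded, uniformly in $n$.

A first derivative differs from a difference quotient of step $t$ by $O(t)$, uniformly in $n$. The difference quotients converge by (\ref{eq:conv}), so the first derivatives form a Cauchy sequence in $L_2(p_0)$. By induction, derivatives of every order converge, and equicontinuity makes the convergence locally uniform. Thus $\theta\mapsto\sqrt{f_\theta}$ is smooth. Passing to the limit in (\ref{eq:hessian}) proves the formula for $\nabla^2\psi$ and the smoothness of $\psi$. Part (2) follows from (\ref{eq:allmoments}) and Fatou's lemma along an almost everywhere convergent subsequence.

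It remains to identify the score. It is orthogonal to bounded additive functions, because their means do not depend on $\theta$. By (\ref{eq:recursion}), each component $u$ of $h-s_\theta$ is a $p_0$-almost everywhere limit of additive functions. Fubini's theorem then gives $x_0,y_0$ such that $u(x,y)=u(x,y_0)+u(x_0,y)-u(x_0,y_0)$ almost everywhere. So $u=a(x)-b(y)$ for measurable $a$ and $b$. Clipping both $a$ and $b$ to $[-M,M]$ produces bounded additive functions that are dominated by $|u|$ and tend to $u$. Since $u\in L_2(p_\theta)$, it lies in the range of $P_\theta$. Hence $h-s_\theta=P_\theta h$. \qed

\subsection{Proof of Theorem~\ref{thm:nowhere}}\label{app:nowhere}

The points $\theta_0\in\mathbb Q^K$ for which $\theta_0^\top h$ is non-additive are dense. Fix one, and subtract an additive polynomial from $\theta_0^\top h$ to obtain a polynomial $H\ne0$ with $H(x,0)=H(0,y)=0$. Let $\Psi(t;r)$ be the potential function for the statistic $H$. It differs from $\psi(t\theta_0;r)$ by a linear function of $t$.

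For $\delta\in(0,1)$ and $M<\infty$, call $r$ \emph{extendable} if $\Psi(\cdot\,;r)$ extends from $(1-\delta,1+\delta)$ to a holomorphic function on $|t-1|<\delta$ of modulus at most $M$. By Lemma~\ref{lem:stable} and Montel's theorem, this property is preserved under weak limits with uniformly bounded moments of each order. In particular, the extendable pairs form a closed subset of $\mathcal D_w$.

The set where a function is analytic is open. So if $\psi(\cdot\,;r)$ is analytic somewhere, then $r$ is extendable for some rational $\theta_0,\delta,M$. By Baire's theorem, it suffices to show that each of these closed sets has empty interior. Suppose, to the contrary, that one of them contains an open ball.

\textbf{Preparation: compact supports.}
Let the marginals be supported in compact sets $K_1$ and $K_2$, and fix $y_0\in K_2$. The density ratio is $e^{tH-a-b}$, where we may take
\begin{equation}\label{eq:system}
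 a(x)=\log\int e^{tH(x,y)-b(y)}r_2(\dd y),\qquad
 b(y)=\log\int e^{tH(x,y)-a(x)}r_1(\dd x)
\end{equation}
at every point, with $b(y_0)=0$. Then $\Psi=\int a\,\dd r_1+\int b\,\dd r_2$.

Substitute the first equation in the second and subtract the value at $y_0$. This gives a fixed point equation on $\{b\in C(K_2):b(y_0)=0\}$. For probability marginals, a real fixed point solves (\ref{eq:system}), since comparison of total masses shows that the subtracted constant is zero. Near a real solution, the map is holomorphic in $b$, $t$ and any finitely many mixture weights in the marginals. Its derivative in $b$ is, modulo constants, a Markov operator whose kernel dominates a positive multiple of $r_2$. It is therefore a strict contraction in the oscillation norm. By the implicit function theorem, $a\in C(K_1)$, $b\in C(K_2)$ and $\Psi$ extend holomorphically in $t$ and those weights near the solution.

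\textbf{First step: choice of marginals.}
Let $k\ge1$ be the degree of $H$ in $x$. Choose $v$ so that
\[
 g(y)=\lim_{\lambda\to\infty}\lambda^{-k}H(\lambda v,y)
\]
is a nonzero polynomial. It is nonconstant because $g(0)=0$, so $\{g=\sup g\}$ is a Lebesgue null set. By truncation and normalization, the ball therefore contains a compactly supported pair $(r_1,r_2)$ for which
\[
 g_*:=\max_{\operatorname{supp}r_2}g<g(y_1)\quad\text{for some }y_1 .
\]
For a point $x$, put
\[
 r_1^\mu=(1-\mu)r_1+\mu\delta_x,\qquad r_2^\nu=(1-\nu)r_2+\nu\delta_{y_1}.
\]
There are $\nu_0>0$, independent of $x$, and $\mu_0=\mu_0(x)>0$ such that $(r_1^\mu,r_2^\nu)$ is extendable for $\mu\in[0,\mu_0]$ and $\nu\in[0,\nu_0]$. Indeed, replacing the point masses by narrow densities gives pairs in the ball.

Let $a_{t,\nu}$ and $b_{t,\nu}$ solve (\ref{eq:system}) for $(r_1,r_2^\nu)$. Decrease $\nu_0$ if necessary. By the preparation, there is a disc $\Omega=\{|t-1|<\delta'\}$ with $\delta'\le\delta$ on which $b_{t,\nu}\in C(K_2)$ and $\int a_{t,\nu}\,\dd r_1$ are holomorphic and bounded, uniformly for $\nu\in[0,\nu_0]$.

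\textbf{Second step: a zero-free region.}
We claim that, for every $x$ and every $\nu\in[0,\nu_0]$, the holomorphic function
\[
 Z_{x,\nu}(t)=\int e^{tH(x,y)-b_{t,\nu}(y)}r_2^\nu(\dd y)
\]
has no zero in $\Omega$.

Fix $x$ and $\nu$, and expand $\Psi(t;r_1^\mu,r_2^\nu)=\sum_nc_n(\mu)(t-1)^n$. Extendability gives $|c_n|\le M\delta^{-n}$ on $[0,\mu_0]$. After decreasing $\mu_0$, the preparation gives $M',\eta>0$ such that each $c_n$ is holomorphic with $|c_n|\le M'\eta^{-n}$ on $|\mu|\le2\mu_0$. Choose a positive integer $A$ with $2^A\ge\delta/\eta$. On $[0,\mu_0]$, the Taylor polynomial of $c_n$ of degree $An$ differs from $c_n$ by at most $M'\delta^{-n}$. Markov's inequality for derivatives of polynomials now gives
\[
 |c_n'(0)|\le\frac{2(An)^2}{\mu_0}(M+M')\,\delta^{-n},\qquad n\ge1.
\]
Hence the Taylor series of $\partial_\mu\Psi|_{\mu=0}$ at $t=1$ has radius at least $\delta$.

For real $t$ near $1$, differentiate $\Psi=\int a\,\dd r_1^\mu+\int b\,\dd r_2^\nu$. By (\ref{eq:system}), $\partial_\mu a$ is minus the conditional expectation of $\partial_\mu b$, so their contributions cancel. We obtain
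\[
 \partial_\mu\Psi|_{\mu=0}=a_{t,\nu}(x)-\int a_{t,\nu}\,\dd r_1 .
\]
Thus $a_{t,\nu}(x)=\log Z_{x,\nu}(t)$ extends holomorphically from a neighborhood of $1$ to $\Omega$. The identity theorem proves the claim.

\textbf{Final step: a limit with a corner.}
Put $\gamma=g(y_1)-g_*>0$. Take $x=\lambda v$ and $\nu=\exp(-\gamma\lambda^k)$ with $\lambda$ large. By the second step, the functions $U_\lambda=\lambda^{-k}\log|Z_{x,\nu}|$ are harmonic on $\Omega$. They are uniformly bounded above. For real $t\in\Omega$, Laplace's principle gives
\[
 U_\lambda(t)\to\max\{tg_*,\ tg(y_1)-\gamma\}=tg_*+\gamma\max\{t-1,0\}\qquad(\lambda\to\infty).
\]
By Harnack's inequality, a subsequence converges locally uniformly to a harmonic function on $\Omega$. Its restriction to the real line cannot have a corner at $t=1$. This contradiction completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:transition}}\label{app:transition}

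Write the variables as $(x,y,z)$ and put $H=-(x+y+z)^2/2$. Let $\Psi$ be the potential function for $H$. Since $h+H$ is an additive polynomial, $\psi(\theta)-\Psi(-\theta)$ is linear. We construct the joint distribution at parameter $1$ first, and take its marginals as the $r_i$.

The construction has two parameters, $S\ge10$ and a small $\varepsilon\in(0,1/3)$. Constants $C$ below do not depend on them, and $\asymp$ denotes equality up to such constants. We write $[y]$ for the unit mass at $y$.

\textbf{First step: blocks.}
We first define the possible values of the three coordinates, called \emph{vertices}, as formal integer combinations of symbols.

A \emph{block} is specified by four $y$-vertices $(y_1,y_2;y_3,y_4)$ with $y_1+y_2=y_3+y_4$ and $y_1\notin\{y_3,y_4\}$. It has a symbol $\xi$ of its own and consists of four signed triples:
\[
\begin{array}{llll}
 +&(\xi+y_4,\ y_1,\ -\xi-y_1-y_4),\qquad&-&(\xi+y_4,\ y_3,\ -\xi-y_3-y_4),\\[2pt]
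 -&(\xi+y_1,\ y_4,\ -\xi-y_1-y_4),&+&(\xi+y_1,\ y_2,\ -\xi-y_3-y_4).
\end{array}
\]
Each triple sums to zero. The upper left one is the \emph{first} triple of the block. The block has two $x$-vertices and two $z$-vertices, which belong to no other block, and all four pairs of them occur. Its signed counting measure has zero $x$- and $z$-marginals. Its $y$-marginal is
\[
 \tau=[y_1]+[y_2]-[y_3]-[y_4].
\]

For $j\ge0$, introduce symbols $u_j,s_j$ and put $Q_j=[u_j]-2[u_j+s_j]+[u_j+2s_j]$. Level $0$ has the single block $(u_0,u_0+2s_0;\,u_0+s_0,u_0+s_0)$, whose $y$-marginal is $Q_0$.

For $j\ge1$, we have $Q_j-2Q_{j-1}=\sum_{l=1}^6([y_l^+]-[y_l^-])$, where
\[
\begin{array}{c|cccc}
 l&1&2,3&4&5,6\\\hline
 y_l^+&u_j+2s_j&u_{j-1}+s_{j-1}&u_j&u_{j-1}+s_{j-1}\\
 y_l^-&u_j+s_j&u_{j-1}&u_j+s_j&u_{j-1}+2s_{j-1}
\end{array}
\]
Introduce a symbol $w_{j,0}$ and put $w_{j,l}=w_{j,l-1}+y_l^+-y_l^-$. The differences $w_{j,l}-w_{j,0}$ for $l=1,\ldots,6$ are
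\[
 s_j,\quad s_j+s_{j-1},\quad s_j+2s_{j-1},\quad 2s_{j-1},\quad s_{j-1},\quad 0 .
\]
So these are six distinct vertices, and $w_{j,6}=w_{j,0}$. Level $j$ has the six blocks $(y_l^+,w_{j,l-1};\,y_l^-,w_{j,l})$. Their $y$-marginals $\tau_{j,l}$ satisfy
\begin{equation}\label{eq:level}
 \sum_{l=1}^6\tau_{j,l}=Q_j-2Q_{j-1}.
\end{equation}

The symbols $u_j,s_j,w_{j,0}$ and the symbols $\xi$ of the blocks of level $j$ are assigned level $j$. The level of a vertex is the highest level of its symbols. The level of a triple of vertices is the highest level of its entries. There are at most $C(j+1)^3$ triples of level $j$. A triple is \emph{active} if it belongs to a block. Let $e_0$ be the first triple of the block of level $0$. For $j\ge1$, let $e_j$ be the first triple of the block of level $j$ with $l=1$.

\textbf{Second step: a flow and additive functions.}
Let $\sigma$ give weight $\pm2^{-j}$ to each active triple of level $j$, according to its sign. By (\ref{eq:level}), its $y$-marginal is $Q_0+\sum_{j\ge1}2^{-j}(Q_j-2Q_{j-1})=0$. Thus
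\begin{equation}\label{eq:flow}
 \text{all marginals of $\sigma$ vanish, and }\sigma(e_j)=2^{-j}\text{ for }j\ge0 .
\end{equation}

\begin{lemma}\label{lem:dual}
For each $k\ge1$, there is an additive function $A_k$ of the vertices such that
\[
 A_k=\one_{e_0}-2^k\one_{e_k}\quad\text{on the active triples}.
\]
Each of its three summands is bounded by $C2^j$ on vertices of level $j\le k$, and vanishes on vertices of higher level.
\end{lemma}

\begin{proof}
We begin with the summand $\phi$ in the variable $y$. Put $\phi(u_j)=2^j\one\{j<k\}$ and $\phi(u_j+s_j)=\phi(u_j+2s_j)=0$. For $j\ge1$, put $\phi(w_{j,1})=0$ and
\[
 \phi(w_{j,l})=\phi(w_{j,l-1})+\phi(y_l^+)-\phi(y_l^-),\qquad l=2,\ldots,6 .
\]
Then $\int\phi\,\dd Q_0=1$, and $\int\phi\,\dd\tau_{j,l}=0$ for $l\ge2$. By (\ref{eq:level}), $\int\phi\,\dd\tau_{j,1}=-2^k\one\{j=k\}$.

In each block, assign $0$ to one $x$-vertex. Choose the values at its other three $x$- and $z$-vertices so that $A_k$ vanishes on the three triples other than the first. Taking the signed sum over the block shows that the value on the first triple is $\int\phi\,\dd\tau$. The stated bounds follow from these definitions.
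\end{proof}

\textbf{Third step: numerical values.}
Consider an inactive triple $(x,y,z)$ of level $j$. We claim that the formal sum $x+y+z$ contains a symbol of level at least $j-1$.

Suppose first that $x$ and $z$ belong to different blocks. Both symbols $\xi$ then survive. If $y$ has a higher level than both blocks, its symbol $u_j$ or $w_{j,0}$ survives as well. Suppose next that $x$ and $z$ belong to the same block, of level $i$. Then $x+y+z=y-y'$, where $y'\ne y$ is a $y$-vertex of that block. Each $y$-vertex contains exactly one symbol of type $u$ or $w$, and for $y'$ it is $u_i$, $u_{i-1}$ or $w_{i,0}$. If this symbol differs for $y$ and $y'$, both survive. Otherwise $j=i$, and $s_i$ or $s_{i-1}$ survives. This proves the claim.

List the symbols as $t_1,t_2,\ldots$ in order of level. There are at most nine at each level. We choose positive values successively so that
\begin{equation}\label{eq:generic}
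 \Bigl|\sum_{i\le n}k_it_i\Bigr|\ge4Sn^2
 \quad\text{for all integers $k_i$ with }k_n\ne0,\ \sum_{i\le n}|k_i|\le18 .
\end{equation}
This excludes at most $(2n+1)^{18}$ intervals of length at most $8Sn^2$ for $t_n$. Hence we can take $t_n\le CSn^{20}$.

The sums of absolute coefficients of $x$-, $y$- and $z$-vertices are at most $5$, $4$ and $9$. So (\ref{eq:generic}) has the following consequences. Distinct vertices of one coordinate are at least $4S$ apart. A vertex of level $j$ has modulus between $4S(j+1)^2$ and $CS(j+1)^{20}$. An inactive triple of level $j$ satisfies $|x+y+z|\ge S(j+1)^2$, by the claim. Note also that $x$- and $y$-vertices are positive and $z$-vertices are negative.

Now move the $x$-vertex of $e_0$ by $+1$ and its $z$-vertex by $-1$, and call the results $x_*$ and $z_*$. Replace every vertex by the interval of radius $\varepsilon$ around it. Triples become boxes, for which we keep the same names and levels. Extend the summands of $A_k$ as constants on these intervals. Define
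\[
 G=H+\tfrac12\one\{|x-x_*|\le\varepsilon\}+\tfrac12\one\{|z-z_*|\le\varepsilon\}.
\]
At the centers of the active boxes, $G=\one_{e_0}$. The moves and the thickening change $x+y+z$ by at most $3$. Since $S\ge10$, we obtain
\begin{align}
 |G-\one_{e_0}|&\le C\varepsilon&&\text{on active boxes},\label{eq:active}\\
 G&\le-S(j+1)^4&&\text{on inactive boxes of level }j.\label{eq:inactive}
\end{align}

\textbf{Fourth step: the distribution.}
Fix a smooth probability density supported in $[-\varepsilon,\varepsilon]$. Let $\mu_i$ be the sum of its translates by the vertices of the $i$th coordinate. The measure $\mu=\mu_1\otimes\mu_2\otimes\mu_3$ gives mass one to each box. Let $j(x)$ be the level of the interval containing $x$, and put
\[
 W=-j(x)\log2-\sum_{k\ge1}2^{-k}\omega_kA_k,\qquad \omega_k=\log\{(k+1)^22^{-k}\}.
\]
By Lemma~\ref{lem:dual}, $W$ is additive, and each of its three summands is bounded by $C(j+1)$ at level $j$. Let $p$ be the probability measure proportional to $e^{G+W}\mu$. By (\ref{eq:active}) and (\ref{eq:inactive}), the normalizing constant is $\asymp1$, and
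\begin{equation}\label{eq:masses}
 \frac{\dd p}{\dd\mu}\ 
 \begin{cases}
 \asymp(j+1)^24^{-j}&\text{on }e_j,\\
 \asymp2^{-j}&\text{on the other active boxes of level }j,\\
 \le e^{G+C(j+1)}&\text{on inactive boxes of level }j.
 \end{cases}
\end{equation}

Let $r_1,r_2,r_3$ be the marginals of $p$. The boxes of level $j$ have total mass at most $C2^{-j}$ and lie within distance $CS(j+1)^{20}$ of the origin. This gives the stated tail condition. The marginal densities are smooth, because differentiation of $e^H$ introduces only polynomial factors in $x+y+z$, which preserve summability by (\ref{eq:inactive}).

Every vertex belongs to an active triple of its own level. Hence (\ref{eq:masses}) gives $|\log(\dd r_i/\dd\mu_i)|\le C(j+1)$ at level $j$. It follows that $\log(\dd p/\dd p_0)-H$ is additive with integrable summands. So $p$ is the member of the model for $H$ with parameter $1$.

Put $\Lambda(t)=\Psi(1+t)-\Psi(1)-t\Psi'(1)$. Since $G-H$ is additive and bounded, (\ref{eq:pyth}), (\ref{eq:var}) and Theorem~\ref{thm:first} give
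\begin{equation}\label{eq:Lambda}
 \Lambda(t)=\sup_{\pi\in\mathcal M}\Bigl\{t\int G\,\dd(\pi-p)-D(\pi,p)\Bigr\}.
\end{equation}

\textbf{Fifth step: a lower bound for $t>0$.}
Spread the weight of $\sigma$ over each active box according to $\mu$. Its marginals still vanish. None of the boxes $e_j$ has negative weight. By (\ref{eq:flow}) and (\ref{eq:masses}), $p+s\sigma\in\mathcal M$ for all small $s>0$, and
\[
 D(p+s\sigma,p)\le s^2\int\Bigl(\frac{\dd\sigma}{\dd p}\Bigr)^2\dd p
 \le Cs^2\sum_{j\ge0}\Bigl\{2^{-j}+\frac1{(j+1)^2}\Bigr\}\le C_1s^2
\]
for an absolute constant $C_1$. For small $\varepsilon$, (\ref{eq:active}) gives $\int G\,\dd\sigma\ge1/2$. Taking $s=t/(4C_1)$ in (\ref{eq:Lambda}), we obtain
\begin{equation}\label{eq:lower}
 \Lambda(t)\ge ct^2\quad\text{for all small }t>0,\qquad c=\frac1{16C_1}.
\end{equation}

\textbf{Sixth step: an upper bound for $t<0$.}
Each $A_k$ is bounded and additive, so $G$ may be replaced by $G-A_k$ in (\ref{eq:Lambda}). Put $V=t(G-A_k)$ and $\varphi(v)=e^v-1-v$. The Gibbs variational inequality gives
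\begin{equation}\label{eq:dualbound}
 \Lambda(t)\le\log\int e^V\dd p-\int V\,\dd p\le\int\varphi(V)\,\dd p .
\end{equation}
Let $-1/2\le t<0$, and let $k$ be the largest integer with $|t|2^k\le(k+1)^3$. Then $|t|2^k\ge(k+1)^3/2$, and $k\to\infty$ as $t\uparrow0$. We bound three parts of the last integral for small $|t|$.

On $e_k$, we have $V=t(2^k+O(\varepsilon))<0$, so $\varphi(V)\le|V|$. This is where the sign of $t$ matters. By (\ref{eq:masses}), the contribution is at most
\[
 C(k+1)^24^{-k}\,|t|2^k=Ct^2\,\frac{(k+1)^2}{|t|2^k}\le\frac{Ct^2}{k+1}.
\]

On the other active boxes, $|V|\le C\varepsilon|t|$. Their contribution is at most $C\varepsilon^2t^2$.

On an inactive box of level $j$, Lemma~\ref{lem:dual} gives $|A_k|\le C2^{\min(j,k)}$. For $j\le k$ we have $2^j/(j+1)^3\le C2^k/(k+1)^3$. Hence $|tA_k|\le C(j+1)^3$ for every $j$, and
\[
 |V|\le|t|(|G|+C2^j),\qquad |V|\le\tfrac12|G|+C(j+1)^3 .
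\]
Use $\varphi(v)\le v^2e^{|v|}$ together with (\ref{eq:inactive}) and (\ref{eq:masses}). The inactive boxes contribute at most $\rho(S)t^2$, where
\[
 \rho(S)=C\sum_{j\ge0}(j+1)^3\sup_{g\ge S(j+1)^4}(g+2^j)^2e^{-g/2+C(j+1)^3}.
\]
By dominated convergence, $\rho(S)\to0$ as $S\to\infty$. Taking $\varepsilon$ small and $S$ large, we conclude from (\ref{eq:dualbound}) that
\begin{equation}\label{eq:upper}
 \limsup_{t\uparrow0}\frac{\Lambda(t)}{t^2}\le C\varepsilon^2+\rho(S)\le\frac\delta4 .
\end{equation}

\textbf{Final step: conclusion.}
The function $\Lambda$ is convex and nonnegative, with $\Lambda(0)=0$. Hence $\Lambda(t)\le t\Lambda'(t)\le\Lambda(2t)$. For $\theta=-1-t$,
\[
 \frac{\psi'(\theta)-\psi'(-1)}{\theta+1}=\frac{\Lambda'(t)}t .
\]
Thus (\ref{eq:lower}) and (\ref{eq:upper}) give the two stated inequalities.

Finally, by Theorem~\ref{thm:first}, the same quotient equals
\[
 \int\frac{\sqrt{f_\theta}-\sqrt{f_{-1}}}{\theta+1}\;h\,\bigl(\sqrt{f_\theta}+\sqrt{f_{-1}}\bigr)\,\dd p_0 .
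\]
The functions $h(\sqrt{f_\theta}+\sqrt{f_{-1}})$ are bounded in $L_2(p_0)$ and converge in measure as $\theta\to-1$, so they converge weakly. Differentiability in quadratic mean would make the first factor converge strongly. The quotient would then have a limit, which is impossible for $\delta<c$. \qed

\subsection{Proof of Corollary~\ref{cor:graph}}\label{app:graph}

Suppose that $\mathcal G$ is a forest. Group the terms of $\theta^\top h$ by edges. Let $f_{ij}$ and $\psi_{ij}$ be the density ratio and the potential function of the bivariate model on the edge $ij$. Integrating out leaves one at a time shows that $(\prod_{ij}f_{ij})\,p_0\in\mathcal M$. This measure has the form (\ref{eq:model}) with integrable adjusting functions. Hence $\psi=\sum_{ij}\psi_{ij}$, which is smooth by Theorem~\ref{thm:smooth}.

Suppose that $\mathcal G$ has a cycle. We use interactions only on its edges, so the other variables play no role. A triangle is covered by Theorem~\ref{thm:transition}. For a longer cycle, name the variables $x,y,z_1,\ldots,z_n$ in cyclic order, with $n\ge2$, and put
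\[
 \tilde H=-\tfrac12(x+y+z_1)^2+x(z_1-z_n)-\sum_{i=1}^{n-1}(z_i-z_{i+1})^2(z_i^2+z_{i+1}^2).
\]
The term $xz_1$ cancels. So $\tilde H$ is a sum of polynomials of degree at most four on the edges of the cycle, and we take these as the components of $h$.

Use the vertices of Appendix~\ref{app:transition}, with point masses in place of the smooth densities, that is, with $\varepsilon=0$. Let every $z_i$ range over the $z$-vertices. Call a tuple active if all $z_i$ are equal and $(x,y,z_1)$ is active. Define $G$ from $\tilde H$ as before, with $z_1$ in the role of $z$.

If all $z_i$ are equal, then $\tilde H=H$. Otherwise, put $\zeta=\max_i|z_i|$. Some adjacent pair $z_i\ne z_{i+1}$ contains an entry of modulus $\zeta$, so the last sum in $\tilde H$ is at least $S^2\zeta^2$. Since $x,y>0$ and all $z_i<0$,
\[
 \tilde H\le-\tfrac14(x+y)^2+\tfrac12\zeta^2+x\zeta-S^2\zeta^2\le-\tfrac18(x^2+y^2+\zeta^2).
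\]
A vertex of level $j$ has modulus at least $3S(j+1)^2$. Therefore (\ref{eq:active}) and (\ref{eq:inactive}) hold for the new tuples.

The flow $\sigma$ lifts to the active tuples and still has zero marginals. The functions $A_k$ and $W$ remain additive as functions of $(x,y,z_1)$. The fourth and later steps of Appendix~\ref{app:transition} now apply, with discrete marginals and with the count $C(j+1)^3$ replaced by $C(j+1)^{n+2}$. The derivative of the potential function along the ray through $(1,\ldots,1)$ is thus not differentiable at that point. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\small
\item Bedford, T. and Wilson, K. J. (2014). On the construction of minimum information bivariate copula families. \emph{Ann. Inst. Statist. Math.} \textbf{66} 703--723.
\item Bickel, P. J., Ritov, Y. and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. \emph{Ann. Statist.} \textbf{19} 1316--1346.
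\item Boccardo, L. and Gallou\"et, T. (1989). Non-linear elliptic and parabolic equations involving measure data. \emph{J. Funct. Anal.} \textbf{87} 149--169.
\item Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. \emph{Ann. Statist.} \textbf{17} 453--510.
\item Carlier, G. and Laborde, M. (2020). A differential approach to the multi-marginal Schr\"odinger system. \emph{SIAM J. Math. Anal.} \textbf{52} 709--717.
\item Carlier, G., Pegon, P. and Tamanini, L. (2023). Convergence rate of general entropic optimal transport costs. \emph{Calc. Var. Partial Differential Equations} \textbf{62} 116.
\item Conforti, G. and Tamanini, L. (2021). A formula for the time derivative of the entropic cost and applications. \emph{J. Funct. Anal.} \textbf{280} 108964.
\item De Loera, J. A. and Onn, S. (2006). All linear and integer programs are slim 3-way transportation programs. \emph{SIAM J. Optim.} \textbf{17} 806--821.
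\item Eckstein, S. and Nutz, M. (2022). Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. \emph{SIAM J. Math. Anal.} \textbf{54} 5922--5948.
\item Naepels, U., Freulon, P. and Panaretos, V. M. (2026). Graphical modeling from marginal information via optimal transport. arXiv:2610.40070.
\item Nutz, M. (2022). \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University.
\item R\"uschendorf, L. and Thomsen, W. (1993). Note on the Schr\"odinger equation and $I$-projections. \emph{Statist. Probab. Lett.} \textbf{17} 369--375.
\item Sei, T. and Yano, K. (2024). Minimum information dependence modeling. \emph{Bernoulli} \textbf{30}. arXiv:2206.06792.
\item Stewart, G. W. (1989). On scaled projections and pseudoinverses. \emph{Linear Algebra Appl.} \textbf{112} 189--193.
\item Vavasis, S. A. (1994). Stable numerical algorithms for equilibrium systems. \emph{SIAM J. Matrix Anal. Appl.} \textbf{15} 1108--1131.
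\item Yang, C. N. and Lee, T. D. (1952). Statistical theory of equations of state and phase transitions. I. Theory of condensation. \emph{Phys. Rev.} \textbf{87} 404--409.
\item Yao, R., Kim, Y.-H. and Schiebinger, G. (2026). Quantitative stability of many-marginal Schr\"odinger bridge. arXiv:2604.15191.
\end{list}

\end{document}
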